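\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}

\title{Tight Communication and Sample Complexity for Nonconvex Federated Stochastic Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fully first-order methods for federated bilevel optimization seek a stationary point of a penalized minimax objective. For a Polyak--\L ojasiewicz (PL) lower level with condition number $\kappa$, Zhang, Yu, Lu and Gao reach accuracy $\epsilon$ with $O(\kappa^4/\epsilon^3)$ communication rounds and $O(\kappa^{15/2}/(K\epsilon^5))$ samples on each of $K$ clients. For the same criterion and penalty parameter, we reduce these costs to $O(\kappa^2/\epsilon^2)$ rounds and $O(\kappa^7/(K\epsilon^4))$ samples. Our method needs neither bounded heterogeneity nor a PL condition on the penalized function. Both costs are optimal: the sample bound among all algorithms, and the round bound among zero-respecting algorithms with unlimited local work. Up to logarithmic factors, the round lower bound persists under all of the stronger assumptions of the earlier work. The method also finds an $\epsilon$-KKT point with $O(\kappa^3/\epsilon^4)$ samples in total for small $\epsilon$, which is optimal up to logarithms among zero-respecting algorithms.
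\end{abstract}

\section{Introduction}
Hyperparameter tuning and meta-learning on data held by $K$ clients lead to the problem
\begin{equation}\label{eq:problem}
\min_{x,y}\ f(x,y)=\frac1K\sum_{k=1}^Kf^{(k)}(x,y)\quad\text{s.t.}\quad y\in Y^*(x)=\arg\min_z g(x,z),
\end{equation}
where $g=\frac1K\sum_kg^{(k)}$. Client $k$ can sample gradients of $f^{(k)}$ and $g^{(k)}$. First-order methods usually move the gap $g(x,y)-\min_zg(x,z)$ into the objective with a weight $1/\rho$ and solve the resulting minimax problem \cite{kwon23,memfbo,fedsvr}.

The best federated guarantee we know of is due to Zhang, Yu, Lu and Gao \cite{source}, who allow a PL lower level and take $\rho\asymp\epsilon/\kappa^3$. It leaves three issues open. First, the number of rounds grows like $1/\rho$. Second, the analysis assumes bounded heterogeneity and a PL condition for $\rho f+g$. The latter forces $f$ to be almost constant on $Y^*(x)$. Third, no lower bound accompanies the rates. We therefore ask:

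\medskip
\noindent\textbf{How many rounds and samples are necessary and sufficient to find a stationary point of the penalized problem?}
\medskip

\begin{table}[t]
\centering\small
\caption{First-order federated bilevel methods. The first two rows are quoted from \cite{source}. The others refer to the criterion (\ref{eq:S}) with $\rho=\epsilon/\kappa^3$ and $K\le\kappa^5/\epsilon^2$. SC means strongly convex.}
\begin{tabular}{llll}
\toprule
Algorithm & Lower level & Samples per client & Rounds\\
\midrule
MemFBO \cite{memfbo} & SC & $\mathrm{poly}(\kappa)/(K\epsilon^7)$ & $\mathrm{poly}(\kappa)/\epsilon^3$\\
FedSVRBGD-FO \cite{fedsvr} & SC & $O(\kappa^{10}/(K\epsilon^5))$ & $O(\kappa^9/\epsilon^4)$\\
FedDS-BVRFO \cite{source} & $g^{(k)}$, $\rho f+g$ PL & $O(\kappa^{15/2}/(K\epsilon^5))$ & $O(\kappa^4/\epsilon^3)$\\
FedTR (Corollary~\ref{cor}) & $g$ PL & $O(\kappa^7/(K\epsilon^4))$ & $O(\kappa^2/\epsilon^2)$\\
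Lower bound (Theorem~\ref{thm:lower}) & SC & $\Omega(\kappa^7/(K\epsilon^4))$ & $\Omega(\kappa^2/\epsilon^2)$\\
\bottomrule
\end{tabular}
\end{table}

The upper bound is difficult because the lower-level Hessian may be singular, so that neither the lower-level solution nor its multiplier is unique. The lower bound is difficult because \cite{source} assumes Lipschitz Hessians for both $f$ and $g$, whereas the usual hard functions have third derivatives of order $1/\epsilon$. We contribute the following.

\begin{itemize}
\item \textbf{Algorithmic contribution:} The federated tangent--restoration method (FedTR) alternates a step along the lower-level solution set with a step back toward it. The variables $x$ and $y$ share one outer step size, and the penalty parameter enters only in a final refinement.
\item \textbf{Theoretical contribution:} FedTR saves a factor $\kappa^2/\epsilon$ in rounds and $\sqrt\kappa/\epsilon$ in samples over \cite{source}, under weaker assumptions. We prove matching lower bounds for both costs.
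\end{itemize}

\section{Related Work}
\subsection{Federated and Stochastic Bilevel Optimization}
Most single-machine results bound the hypergradient. For PL penalty functions, Kwon et al.\ \cite{kwon24} obtain $\epsilon^{-5}$ samples with variance reduction, and Chen, Xu and Zhang \cite{cxz} obtain $\tilde O(\kappa^{12}\epsilon^{-6})$ without it. Xiao, Lu and Chen \cite{galet} study KKT-type residuals for PL lower levels with exact Hessian--vector products. For a strongly convex, mean-squared smooth lower level, the rate $\epsilon^{-4}$ appears in \cite{kwon24b}, with condition number factors $\kappa^{11}$ in \cite{sgha} and $\kappa^9$ in \cite{sico}. Hypergradient lower bounds are proved in \cite{cjz,gwy,closing}. These works do not determine the cost of the criterion of \cite{source}. Remark~\ref{rem:hyper} compares the two criteria.

\subsection{Restoration and Lower-Bound Techniques}
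The closest algorithm is SGHA \cite{sgha}. It also treats $\nabla_yg=0$ as a constraint, bounds the multiplier and uses finite differences, but it requires strong convexity. Alternating tangent and restoration steps is a classical idea \cite{mp}; see \cite{cui} for a stochastic method with tangential and normal steps. Our subroutines are stochastic mirror-prox \cite{jnt} and the SARAH/SPIDER estimator \cite{sarah,spider}. What we add is a multiplier region that shrinks with the residual and removes the need for a rank condition.

Our lower bounds use the zero-chains of \cite{carmon}, the Bernoulli oracle of \cite{arjevani}, and the odd--even split between clients of \cite{as}. Inserting a slow path into each link is standard; see \cite{cjz}. The closest hard instance is in \cite{closing}, which nests chains through selectors over doubly logarithmically many levels. That work concerns the hypergradient on one machine and assumes only Lipschitz $xy$ and $yy$ blocks of $\nabla^2g$. Our hierarchy keeps the full Hessians of $f$ and $g$ Lipschitz.

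\section{Method}
\subsection{Penalized Objective and Its Multiplier}
The problem solved in \cite{source} is $\min_{x,y}\max_zf_\rho(x,y,z)$, where
\[
f_\rho(x,y,z)=f(x,y)+\frac{g(x,y)-g(x,z)}{\rho}.
\]
For $w=(x,y)$, let $c(w)=\nabla_yg(w)$ and let $J(w)$ be the Jacobian of $c$ with respect to $w$. Define
\[
\mathcal L(w,v)=f(w)+\langle v,c(w)\rangle,\qquad r(w,v)=\nabla f(w)+J(w)^\top v .
\]
If $r((x,z),v)$ and $c(x,z)/\rho$ are small, then $(x,z+\rho v,z)$ is nearly stationary for $f_\rho$ (Appendix~\ref{app:trans}). We therefore search for the pair $(w,v)$. For $\|v\|=O(\kappa)$, the function $\mathcal L(\cdot,v)$ is $O(\kappa)$-smooth, whatever $\rho$ is.

\subsection{Proposed Algorithm}
A \emph{batch of size $B'$} consists of $\max\{1,\lceil B'/K\rceil\}$ fresh samples per client. Write $\nabla\hat f$, $\nabla\hat g$ and $\hat c=\nabla_y\hat g$ for averages over a batch. Both terms of a difference use the same batch. We estimate $r(w,v)$ and $J(w)d$, in one round each, by
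\begin{equation}\label{eq:est}
\hat r(w,v)=\nabla\hat f(w)+\frac{\nabla\hat g(w+h(0,v))-\nabla\hat g(w)}h,\qquad
\hat\jmath(w,d)=\frac{\hat c(w+hd)-\hat c(w)}h .
\end{equation}

Multipliers stay in a ball of radius $\Lambda\asymp\kappa$. Given a clipped estimate $\theta$ of $\|r(w,v)\|$, we shrink $v$ to $\tilde v=(1-\theta)v$ and approximately solve
\begin{equation}\label{eq:game}
\min_{\|d\|\le1}\ \max_{\|p\|\le1}\ \langle r(w,\tilde v+\theta\Lambda p),\,d\rangle .
\end{equation}
The solution gives either a better multiplier or a descent direction. We shorten that direction so that it hardly violates the linearized constraint, and then restore feasibility by descent on $g(x,\cdot)$. Algorithm~\ref{alg} lists the steps, and Appendix~\ref{app:alg} defines its three subroutines.

Let $\alpha\le1/4$ be a small absolute constant with $1/\alpha$ an integer. In the notation of Section~\ref{sec:ass}, the parameters are
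\begin{gather*}
\Lambda=\Big\lceil\frac{2\kappa}{\alpha^2}\Big\rceil,\quad \eta=\frac\alpha\Lambda,\quad n=\frac\Lambda\alpha,\quad h=\frac{\epsilon}{n\Lambda},\quad \nu_0=\frac{\alpha\eta\epsilon}{\Lambda},\\
B=\frac{3n(\sigma^2+\Lambda^2)}{\epsilon^2\Lambda^2},\quad Q=1+\Big\lfloor\frac{\sigma\kappa}\epsilon\Big\rfloor,\quad T=\Big\lceil\frac{1+\Delta/\eta}{\epsilon^2}\Big\rceil .
\end{gather*}

\begin{algorithm}[ht]
\caption{FedTR with tolerances $\epsilon$ and $\nu$}\label{alg}
\begin{algorithmic}[1]
\STATE $w_0=\textsc{Refine}((x_0,y_{\rm in}),R,\nu_0)$ and $v_0=0$.
\FOR{$t=0,\dots,T-1$}
\STATE $\hat r_t=\hat r(w_t,v_t)$ with batch size $nB$.
\STATE $\theta_t=\min\{1,\max\{\epsilon,\|\hat r_t\|\}\}$ and $\tilde v_t=(1-\theta_t)v_t$.
\STATE $(d_t,p_t)=\textsc{Game}(w_t,\tilde v_t,\theta_t)$ and $v_{t+1}=\tilde v_t+\theta_t\Lambda p_t$.
\STATE $\hat\jmath_t=\hat\jmath(w_t,d_t)$ with batch size $nB$.
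\STATE $s_t=\eta\theta_td_t/(1+\Lambda\|\hat\jmath_t\|)$ and $\tilde w_t=w_t+s_t$.
\STATE If $Q$ divides $t$, set $u_t=\hat c(\tilde w_t)$ with batch size $\sigma^2/\nu_0^2$. Otherwise set $u_t=u_{t-1}+\hat c(\tilde w_t)-\hat c(\tilde w_{t-1})$ with batch size $Qn^2$.
\STATE $w_{t+1}=\textsc{Restore}(\tilde w_t,u_t)$.
\ENDFOR
\STATE Draw $\tau$ uniformly from $\{0,\dots,T-1\}$. If $\theta_\tau=1$, restart from line 1.
\STATE Return $w=\textsc{Refine}(w_\tau,\epsilon/\kappa^2,\nu)$ and $v=v_\tau$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}
\subsection{Assumptions}\label{sec:ass}
As in \cite{source}, $\kappa=\ell/\mu\ge1$, where $\ell$ is the largest regularity constant and $\mu$ is the PL constant. We divide $f$ and $g$ by $\ell$, so that $\ell=1$. The letter $C$ denotes absolute constants.

\begin{assumption}\label{a1}
The gradient of $f$ is $1$-Lipschitz and $\|\nabla_yf\|\le1$.
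\end{assumption}
\begin{assumption}\label{a2}
The function $g$ is $C^2$ and $J$ is $1$-Lipschitz. For every $k$,
$\E\|\nabla g^{(k)}(w;\zeta)-\nabla g^{(k)}(w';\zeta)\|^2\le\|w-w'\|^2$.
\end{assumption}
\begin{assumption}\label{a3}
For all $x$ and $y$, $Y^*(x)\ne\emptyset$ and $g(x,y)-\min_zg(x,z)\le\frac\kappa2\|c(x,y)\|^2$.
\end{assumption}
\begin{assumption}\label{a4}
Samples are independent. The stochastic gradients of each $f^{(k)}$ and $g^{(k)}$ are unbiased and have variance at most $\sigma^2$.
\end{assumption}

Let $f_*$ be the optimal value of (\ref{eq:problem}). We are given a point $(x_0,y_{\rm in})$, a number $R\ge\max\{1,\|c(x_0,y_{\rm in})\|\}$, and a number $\Delta\ge1/\kappa$ such that $f(x_0,y)-f_*\le\Delta$ for all $y\in Y^*(x_0)$.

The \emph{restricted class} consists of the problems that also satisfy the remaining assumptions of \cite{source}: each $f^{(k)}$ is mean-squared smooth; all $\nabla^2f^{(k)}$ and $\nabla^2g^{(k)}$ are $1$-Lipschitz; each $g^{(k)}$ and $\rho f+g$ are $(1/\kappa)$-PL in $y$; and client gradients differ from their averages by at most $1$ in mean square.

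Assumption~\ref{a3} is used in the proofs of \cite{source}, and it follows from the PL condition on $\rho f+g$ as $\rho\to0$. Applying that condition at points of $Y^*(x)$ shows that $f$ varies by at most $\kappa\rho/2$ on $Y^*(x)$. So in the restricted class $\Delta$ is the usual initial gap, up to this amount.

\begin{definition}
The stationarity measure in the main theorem of \cite{source} is
\begin{equation}\label{eq:S}
\mathcal S_\rho(x,y,z)=\big(\|\nabla_xf_\rho\|^2+\|\nabla_yf_\rho\|^2+\kappa\|\nabla_zf_\rho\|^2\big)^{1/2}.
\end{equation}
A pair $(w,v)$ is $\epsilon$-KKT if $\|r(w,v)\|\le\epsilon$ and $\|c(w)\|\le\epsilon/\kappa^2$.
\end{definition}

A sample may be evaluated at two points, chosen before it is drawn. In one round of FedTR, each client sends and receives $O(1)$ vectors.

\subsection{Convergence Rate}
\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{a1}--\ref{a4} hold, $0<\epsilon\le1/9$ and $0<\nu\le\epsilon/\kappa^2$. The output of Algorithm~\ref{alg} satisfies
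\[
\|v\|\le C\kappa,\qquad \E\|r(w,v)\|^2\le C\epsilon^2,\qquad \E\|c(w)\|^2\le\nu^2 .
\]
In expectation it uses $O(\mathcal R)$ rounds and $O(\mathcal N/K+\mathcal R)$ samples per client, where
\[
\mathcal R=\frac{\kappa^2\Delta}{\epsilon^2}+\kappa\log\frac R\nu,\qquad
\mathcal N=\frac{\kappa(\kappa^2+\sigma^2)\Delta}{\epsilon^4}+\frac{\sigma\kappa^4\Delta}{\epsilon^3}+\frac{\sigma^2}{\nu^2}+\kappa^2\log\frac R\nu .
\]
\end{theorem}

In the corollary and the remarks we treat $\sigma$, $\Delta$ and $R$ as constants.

\begin{corollary}\label{cor}
Let $0<\rho\le\epsilon/\kappa^2$. Run Algorithm~\ref{alg} with $\nu=\rho\epsilon/\sqrt\kappa$ and write its output as $((x,z),v)$. Then
\[
\E\,\mathcal S_\rho(x,z+\rho v,z)^2\le C\epsilon^2,\qquad
\mathcal R=O\Big(\frac{\kappa^2}{\epsilon^2}+\kappa\log\frac1\rho\Big),\qquad
\mathcal N=O\Big(\frac{\kappa}{\rho^2\epsilon^2}\Big).
\]
For $\rho=\epsilon/\kappa^3$ and $K\le\kappa^5/\epsilon^2$, this is $O(\kappa^2/\epsilon^2)$ rounds and $O(\kappa^7/(K\epsilon^4))$ samples per client.
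\end{corollary}

An algorithm is \emph{zero-respecting} if it starts at $0$ and each query of a client is supported on coordinates that were nonzero in one of its own earlier oracle answers, or in any client's answer from an earlier round. The output must be supported on coordinates that were nonzero in some answer. Local work and message length are unlimited. FedTR and FedDS-BVRFO, started at $0$, are of this type. An algorithm \emph{succeeds} if, with probability at least $2/3$, it returns an $\epsilon$-KKT pair or a point with $\mathcal S_\rho\le\epsilon$ for some $\rho\le\epsilon/\kappa^2$.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,C>0$ such that the following hold for $K\ge2$, $\kappa\ge C$, $\epsilon\le c_0\kappa^{-3}$ and $\Delta=R=1$. All costs are in expectation.
\begin{enumerate}
\item[(i)] On some noiseless problem satisfying Assumptions~\ref{a1}--\ref{a4}, every successful zero-respecting algorithm uses at least $c_0\kappa^2/\epsilon^2$ rounds.
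\item[(ii)] On some problem in the restricted class with $\sigma=1$, every successful zero-respecting algorithm uses at least $\kappa^2\epsilon^{-2}/\log^C(1/\epsilon)$ rounds and $\kappa^3\epsilon^{-4}/\log^C(1/\epsilon)$ samples in total.
\item[(iii)] Let $\rho\le\epsilon/\kappa^2$. Any algorithm that attains $\mathcal S_\rho\le\epsilon$ with probability at least $2/3$ on every problem of the restricted class uses at least $c_0\sigma^2\kappa/(\rho\epsilon)^2$ samples in total on one of them.
\end{enumerate}
In all these problems each $g^{(k)}$ is strongly convex in $y$.
\end{theorem}

\begin{remark}
\textbf{(Simultaneous optimality.)} By (i) and (iii), Corollary~\ref{cor} is optimal in both costs at $\rho=\epsilon/\kappa^3$. By (ii), the extra assumptions of \cite{source} can save at most logarithmic factors. Linear speedup holds up to $K=\kappa^5/\epsilon^2$. This covers the range $K=O(\kappa^{7/2}/\epsilon^2)$ in which the communication period of \cite{source} is at least one.
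\end{remark}

\begin{remark}
\textbf{(The cost of the penalty.)} The choice $\rho=\epsilon/\kappa^2$ lowers $\mathcal N$ to $O(\kappa^5/\epsilon^4)$. For a KKT pair, $\nu=\epsilon/\kappa^2$ gives $\mathcal N=O(\kappa^3/\epsilon^4)$ when $\epsilon\le1/\kappa$, which matches (ii) up to logarithms.
\end{remark}

\begin{remark}\label{rem:hyper}
\textbf{(Stationarity translation.)} With $\nu=\rho\epsilon/\kappa$, the point $(x,z+\rho v)$ is $O(\epsilon)$-stationary for $\max_zf_\rho$, the second measure in \cite{source}. The order of $\mathcal R$ is unchanged and $\mathcal N=O(\kappa^2/(\rho\epsilon)^2)$.

For strongly convex $g$, the hypergradient can exceed the KKT residual by a factor $O(\kappa)$. Our round bound is therefore consistent with the larger exponents in \cite{cjz,closing}. Running FedTR at accuracy $\epsilon/\kappa$ makes the hypergradient $O(\epsilon)$ with $\mathcal R=O(\kappa^4/\epsilon^2)$ and $\mathcal N=O(\kappa^7/\epsilon^4)$. We claim no optimality for these two translated measures.
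\end{remark}

Appendix~\ref{app:sketch} sketches the proofs, and Appendices~\ref{app:rest}--\ref{app:lower} give them in full.

\section{Conclusion}
At the penalty parameter of \cite{source}, stationarity of the penalized problem costs $\Theta(\kappa^2/\epsilon^2)$ rounds and $\Theta(\kappa^7/\epsilon^4)$ samples in total, and one method attains both. Our results cover $\rho\le\epsilon/\kappa^2$ only. The round lower bounds are for zero-respecting algorithms, small $\epsilon$ and high dimension. FedTR uses inner loops and mini-batches, and we have not tested it empirically.

\appendix
\section{Complete Algorithm}\label{app:alg}
\paragraph{$\textsc{Restore}((x,y^0),u^0)$.} For $i=0,\dots,\Lambda-1$, with batch size $\Lambda$, set
\[
y^{i+1}=y^i-\tfrac12u^i,\qquad u^{i+1}=u^i+\hat c(x,y^{i+1})-\hat c(x,y^i).
\]
Return $(x,y^i)$ for a uniformly random $i\in\{0,\dots,\Lambda-1\}$.

\paragraph{$\textsc{Refine}(w,R',\nu')$.} Let $I=\lceil\log_2(R'/\nu')\rceil$ and $R_i=2^{I-i}\nu'$. For $i=0,\dots,I-1$, compute $u=\hat c(w)$ with batch size $8\sigma^2/R_i^2$ and replace $w$ by $\textsc{Restore}(w,u)$. Return $w$.

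\paragraph{$\textsc{Game}(w,\tilde v,\theta)$.} Let $\Pi$ be the projection onto $Z=\{(d,p):\|d\|\le1,\ \|p\|\le1\}$. With a fresh batch of size $B$ at each evaluation, let
\[
\hat V(d,p)=\Big(\frac{\hat r(w,\tilde v+\theta\Lambda p)}{\theta\Lambda},\ -\hat\jmath(w,d)\Big).
\]
Starting from $z_0=0$, set $z_i'=\Pi(z_i-\frac12\hat V(z_i))$ and $z_{i+1}=\Pi(z_i-\frac12\hat V(z_i'))$. Return $\frac1n\sum_{i<n}z_i'$.

\section{Proof Sketch}\label{app:sketch}
\paragraph{Restoration Analysis.} In $O(\kappa)$ rounds, \textsc{Restore} reduces $\|c\|$ by a constant factor and moves $y$ by $O(\kappa\|c\|)$. This uses the PL inequality but no convexity.

\paragraph{Federated Analysis.} The multiplier region in (\ref{eq:game}) has radius $\theta\Lambda$. Hence $O(\kappa)$ rounds make the duality gap a small multiple of $\theta$. All clients query the same points, so heterogeneity plays no role.

\paragraph{Final Proof.} Up to small errors, iteration $t$ decreases $\mathcal L$ by $\eta\theta_{t+1}^2$. So $O(\kappa\Delta/\epsilon^2)$ iterations suffice.

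\paragraph{Lower Bounds.} We place a chain with about $\kappa/\epsilon^2$ links in the lower level. Each link contains a path of length about $\kappa$ whose edges alternate between two groups of clients. For (ii), we split the chain into pieces such that the rougher pieces have smaller amplitude, and attach each piece to its own lower-level variable.

\section{Restoration Lemmas}\label{app:rest}
Assumptions~\ref{a2} and~\ref{a4} imply that $\nabla g$ is $1$-Lipschitz and $\|J\|\le1$. For $\|v\|\le\Lambda$, the map $r(\cdot,v)$ is $2\Lambda$-Lipschitz. The PL inequality implies the error bound \cite[Theorem 2 and Appendix A]{kns}
\begin{equation}\label{eq:eb}
\operatorname{dist}(y,Y^*(x))\le\kappa\|c(x,y)\| .
\end{equation}

\begin{lemma}\label{lem:restore}
Fix $w$ and $u$, and let $w'=\textsc{Restore}(w,u)$. With $A^2=\alpha^2\|c(w)\|^2+\|u-c(w)\|^2$,
\[
\E\|c(w')\|^2\le A^2,\qquad \E\|w'-w\|^2\le\Lambda^2A^2 .
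\]
\end{lemma}
\begin{proof}
Put $c^i=c(x,y^i)$, $e^i=u^i-c^i$ and $\Sigma=\sum_{i<\Lambda}\E\|u^i\|^2$. The errors $e^i$ form a martingale, so Assumption~\ref{a2} gives $\E\|e^i\|^2\le\|e^0\|^2+\Sigma/(4\Lambda)$. By smoothness,
\[
g(x,y^{i+1})\le g(x,y^i)-\tfrac14\|c^i\|^2-\tfrac18\|u^i\|^2+\tfrac14\|e^i\|^2 .
\]
The total decrease is at most $\frac\kappa2\|c^0\|^2\le\frac\Lambda4\alpha^2\|c^0\|^2$. Summing over $i$ gives
\[
\sum_{i<\Lambda}\E\|c^i\|^2+\frac\Sigma4\le\Lambda A^2 .
\]
This proves the first claim. The second follows from $\E\|w'-w\|^2\le\Lambda\Sigma/4$.
\end{proof}

\begin{lemma}\label{lem:refine}
Let $\E\|c(w)\|^2\le R'^2$ and $\nu'\le R'$. Then $w'=\textsc{Refine}(w,R',\nu')$ satisfies $\E\|c(w')\|^2\le\nu'^2$ and $\E\|w'-w\|^2\le(2\Lambda R')^2$. It takes $O(\Lambda I)$ rounds, and its batch sizes sum to $O(\sigma^2/\nu'^2+\Lambda^2I)$.
\end{lemma}
\begin{proof}
If $\E\|c\|^2\le R_i^2$ before stage $i$, then $\E A^2\le(\alpha^2+\frac18)R_i^2\le R_{i+1}^2$ in that stage. Lemma~\ref{lem:restore} and induction give the first claim. The total displacement has $L^2$ norm at most $\Lambda\sum_{i\ge1}R_i\le2\Lambda R'$. The costs follow by summing a geometric series.
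\end{proof}

\section{Federated Lemmas}
In this appendix and in Steps 1--3 of the next, $C$ does not depend on $\alpha$.

\begin{lemma}\label{lem:est}
Let $\|v\|\le\Lambda$, $\|d\|\le1$, $\theta\in[\epsilon,1]$ and $\tilde v=(1-\theta)v$. With batch size $nB$,
\[
\E\|\hat r(w,v)-r(w,v)\|^2\le C\alpha^2\epsilon^2,\qquad \E\|\hat\jmath(w,d)-J(w)d\|^2\le C\alpha^2/\Lambda^2 .
\]
On $Z$, $\hat V$ estimates $V(d,p)=\big(r(w,\tilde v)/(\theta\Lambda)+J(w)^\top p,\ -J(w)d\big)$ with bias at most $1/n$ and variance at most $1/n$.
\end{lemma}
\begin{proof}
Since $J$ is $1$-Lipschitz, the estimators (\ref{eq:est}) have biases at most $h\Lambda^2/2$ and $h/2$. A batch of size $B'$ averages at least $B'$ independent terms, with equal weight on every client. So the variances are at most $2(\sigma^2+\Lambda^2)/B'$ and $1/B'$. Note that $\|\tilde v+\theta\Lambda p\|\le\Lambda$. Substituting $h$ and $B$ and using $\theta\ge\epsilon$ gives all the claims.
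\end{proof}

\begin{lemma}\label{lem:game}
In the same setting, let $(d,p)=\textsc{Game}(w,\tilde v,\theta)$. The duality gap of (\ref{eq:game}),
\[
G=\langle r(w,\tilde v),d\rangle+\theta\Lambda\|J(w)d\|+\|r(w,\tilde v+\theta\Lambda p)\|\ge0,
\]
satisfies $\E G^2\le C\alpha^2\theta^2$.
\end{lemma}
\begin{proof}
Let $\xi_i$ and $\xi_i'$ be the errors of $\hat V$ at $z_i$ and $z_i'$. Adding the optimality conditions of the two projections gives, for every $z\in Z$,
\begin{align*}
\langle\hat V(z_i'),z_i'-z\rangle\le{}&\|z_i-z\|^2-\|z_{i+1}-z\|^2+\langle\hat V(z_i')-\hat V(z_i),z_i'-z_{i+1}\rangle\\
&-\|z_i'-z_i\|^2-\|z_{i+1}-z_i'\|^2 .
\end{align*}
The map $V$ is $1$-Lipschitz and $Z$ has diameter less than $3$. So the last three terms sum to at most $X_i=\min\{\|\xi_i'-\xi_i\|^2,\,3\|\xi_i'-\xi_i\|\}$. The payoff is affine in each player's variable, hence
\[
\frac{nG}{\theta\Lambda}=\max_{z\in Z}\sum_{i<n}\langle V(z_i'),z_i'-z\rangle
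\le2+\sum_iX_i+\Big|\sum_i\langle\xi_i',z_i'\rangle\Big|+\sqrt2\,\Big\|\sum_i\xi_i'\Big\| .
\]
By Lemma~\ref{lem:est}, every term of the three sums has conditional mean of norm at most $C/n$ and conditional second moment at most $C/n$. Splitting each sum into its conditional means and a martingale shows that its $L^2$ norm is at most $C$. Finally, $\Lambda/n=\alpha$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}
Consider one pass through lines 1--10. By induction, $\|v_t\|\le\Lambda$. Write
\begin{gather*}
c_t=c(w_t),\quad J_t=J(w_t),\quad e_t=u_t-c(\tilde w_t),\quad w_{t+1}=\tilde w_t+(0,m_t),\\
r_t=r(w_t,v_t),\quad\tilde r_t=r(w_t,\tilde v_t),\quad r_t^+=r(w_t,v_{t+1}),\quad\chi_t=\min\{\theta_t,\|r_t^+\|\}.
\end{gather*}
For a random sequence, define the norm $[X_t]=(\sum_{t<T}\E\|X_t\|^2)^{1/2}$. Let $\Theta=[\theta_t]$, so that $\Theta\ge\sqrt T\epsilon\ge1$. Let $G_t$ be the duality gap in iteration $t$ and put
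\[
\omega_t=\|\hat r_t-r_t\|+G_t+\theta_t\Lambda\|\hat\jmath_t-J_td_t\| .
\]
Lemmas~\ref{lem:est} and~\ref{lem:game} give $[\omega_t]\le C\alpha\Theta$. By the definition of $\theta_t$,
\begin{equation}\label{eq:clip}
\theta_t<1\quad\Longrightarrow\quad\|r_t\|\le\theta_t+\omega_t .
\end{equation}

\paragraph{Step 1: Feasibility.} Let $U=\Lambda(\alpha[c(\tilde w_t)]+[e_t])$. It is finite by induction on $t$. Lemmas~\ref{lem:restore} and~\ref{lem:refine} give
\begin{equation}\label{eq:U}
[m_t]\le U,\qquad\Lambda[c_{t+1}]\le U,\qquad\Lambda[c_t]\le U+\Lambda\nu_0\le U+\alpha\eta\Theta .
\end{equation}
By construction, $\|s_t\|\le\eta\theta_t$ and $\Lambda\|J_ts_t\|\le\eta(\theta_t+\omega_t)$. Since $\Lambda\eta=\alpha$ and $\theta_t\le1$, Taylor's formula gives
\[
\Lambda\|c(\tilde w_t)\|\le\Lambda\|c_t\|+\eta(2\theta_t+\omega_t).
\]
Between multiples of $Q$, the errors $e_t$ form a martingale. Also $\tilde w_t-\tilde w_{t-1}=(0,m_{t-1})+s_t$. Hence $[e_t]^2\le T\nu_0^2+n^{-2}([m_t]+[s_t])^2$, and so $\Lambda[e_t]\le\alpha U+2\alpha\eta\Theta$. Together these bounds give $U\le2\alpha U+C\alpha\eta\Theta$. Therefore
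\begin{equation}\label{eq:U2}
U\le C\alpha\eta\Theta,\qquad[w_{t+1}-w_t]\le C\eta\Theta .
\end{equation}

\paragraph{Step 2: Descent.} By the definition of $G_t$,
\[
\langle\tilde r_t,d_t\rangle\le\omega_t-\|r_t^+\|-\theta_t\Lambda\|\hat\jmath_t\|\le\omega_t-\chi_t(1+\Lambda\|\hat\jmath_t\|).
\]
Thus $\langle\tilde r_t,s_t\rangle\le\eta(\theta_t\omega_t-\chi_t^2)$. Next, $\tilde r_t=(1-\theta_t)r_t+\theta_t\nabla f(w_t)$. By (\ref{eq:clip}) and $\|\nabla_yf\|\le1$, the $y$-component of $\tilde r_t$ has norm at most $2\theta_t+\omega_t$.

Let $\mathcal L_t=\mathcal L(w_t,v_t)$. Both $v_t$ and $v_{t+1}$ lie within $\theta_t\Lambda$ of $\tilde v_t$, and $\mathcal L(\cdot,\tilde v_t)$ is $2\Lambda$-smooth. Hence
\begin{align*}
\mathcal L_{t+1}-\mathcal L_t\le{}&-\eta\chi_t^2+\eta\theta_t\omega_t+(2\theta_t+\omega_t)\|m_t\|\\
&+\Lambda\|w_{t+1}-w_t\|^2+\theta_t\Lambda(\|c_t\|+\|c_{t+1}\|).
\end{align*}
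By Cauchy--Schwarz, (\ref{eq:U}) and (\ref{eq:U2}), each of the last four terms has expected sum at most $C\alpha\eta\Theta^2$. By (\ref{eq:eb}) and $\|\nabla_yf\|\le1$,
\[
\mathcal L_0-\mathcal L_T\le\Delta+\kappa\|c_0\|+(\kappa+\Lambda)\|c_T\| .
\]
The right side has expectation at most $\Delta+C\alpha\eta\Theta$. Since $\Theta\ge1$, we conclude that
\begin{equation}\label{eq:chi}
[\chi_t]^2\le\Delta/\eta+C\alpha\Theta^2 .
\end{equation}

\paragraph{Step 3: The residual.} The strategy $p=v_t/\Lambda$ is feasible in (\ref{eq:game}) and gives back the multiplier $v_t$. So $G_t\ge\langle r_t,d_t\rangle+\|r_t^+\|$, and $\|r_t^+\|\le\|r_t\|+G_t\le\|\hat r_t\|+\omega_t$. If $\theta_t<1$, this is at most $\theta_t+\omega_t$. If $\theta_t=1$, then $\chi_t=\min\{1,\|r_t^+\|\}$. In both cases $\min\{1,\|r_t^+\|\}\le\chi_t+\omega_t$. For $t\le T-2$ it follows that
\[
\theta_{t+1}\le\epsilon+\chi_t+\omega_t+2\Lambda\|w_{t+1}-w_t\|+\omega_{t+1}.
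\]
Using $\theta_0\le1$, (\ref{eq:U2}) and (\ref{eq:chi}), we get
\[
\Theta\le1+\sqrt T\epsilon+\sqrt{\Delta/\eta}+C\sqrt\alpha\,\Theta .
\]
For a sufficiently small absolute $\alpha$, the choice of $T$ gives $\Theta\le6\sqrt T\epsilon$.

\paragraph{Step 4: The output.} We have $\Pr(\theta_\tau=1)\le36\epsilon^2\le1/2$. The passes are independent, so their expected number is at most $2$. The accepted pass has the law of one pass conditioned on $\theta_\tau<1$. By (\ref{eq:clip})--(\ref{eq:U2}), for small $\alpha$,
\[
\E[\|r_\tau\|^2\mid\theta_\tau<1]\le C\epsilon^2,\qquad
\E[\|c_\tau\|^2\mid\theta_\tau<1]\le C\Big(\frac{\alpha^2\epsilon}{\Lambda^2}\Big)^2\le\Big(\frac{\epsilon}{\kappa^2}\Big)^2 .
\]
Fix such an $\alpha$. By Lemma~\ref{lem:refine}, the last line achieves $\E\|c(w)\|^2\le\nu^2$ and changes the residual by at most $4\Lambda^2\epsilon/\kappa^2=O(\epsilon)$ in $L^2$.

\paragraph{Step 5: Costs.} A pass has $T=O(\kappa\Delta/\epsilon^2)$ iterations of $O(\kappa)$ rounds each. Their batch sizes sum to
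\[
O\Big(T(nB+Qn^2+\Lambda^2)+\Big(1+\frac TQ\Big)\frac{\sigma^2}{\nu_0^2}\Big)
=O\Big(T\Big(\frac{\sigma^2+\kappa^2}{\epsilon^2}+\frac{\sigma\kappa^3}{\epsilon}\Big)+\frac{\sigma^2\kappa^4}{\epsilon^2}\Big).
\]
Since $\nu=O(\nu_0)$, adding the calls to \textsc{Refine} gives $O(\mathcal R)$ rounds and total batch size $O(\mathcal N)$. Rounding adds $O(1)$ samples per client per round. \qed

\section{Translation between Stationarity Measures}\label{app:trans}
Let $w=(x,z)$ and $y=z+\rho v$. Then $\nabla_zf_\rho=-c(w)/\rho$ and
\[
\nabla_{(x,y)}f_\rho=\nabla f(x,y)+\frac{\nabla g(x,y)-\nabla g(x,z)}{\rho}+\frac{(0,c(w))}{\rho}.
\]
Since $\nabla f$ and $J$ are $1$-Lipschitz,
\begin{equation}\label{eq:trans}
\|\nabla_{(x,y)}f_\rho-r(w,v)\|\le\rho\|v\|+\frac\rho2\|v\|^2+\frac{\|c(w)\|}{\rho}.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor}]
Since $\|v\|\le C\kappa$ and $\rho\le\epsilon/\kappa^2$, (\ref{eq:trans}) gives $\mathcal S_\rho\le\|r\|+C\epsilon+2\sqrt\kappa\|c\|/\rho$. Apply Theorem~\ref{thm:upper}. The quantity $1/\nu^2=\kappa/(\rho\epsilon)^2\ge\kappa^5/\epsilon^4$ dominates all terms of $\mathcal N$.
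\end{proof}

Under the PL condition, $\min_zg(x,z)$ has gradient $\nabla_xg(x,y^*)$ for any $y^*\in Y^*(x)$ \cite[Lemma A.5]{nou}. By (\ref{eq:eb}), the gradient of $\max_zf_\rho$ is thus within $\kappa\|c(w)\|/\rho$ of $\nabla_{(x,y)}f_\rho$. This proves the first part of Remark~\ref{rem:hyper}.

Now let $g$ be $(1/\kappa)$-strongly convex in $y$, with minimizer $y^*(x)$. Define
\[
\varphi(x)=f(x,y^*(x)),\qquad\mathcal G(x)=\min_v\|r((x,y^*(x)),v)\| .
\]
For every direction $d$, the vector $(d,\nabla y^*(x)d)$ lies in the kernel of $J(x,y^*(x))$. Hence
\begin{equation}\label{eq:tangent}
|\langle\nabla\varphi(x),d\rangle|\le\mathcal G(x)\big(\|d\|+\|\nabla y^*(x)d\|\big).
\end{equation}
So $\|\nabla\varphi\|\le2\kappa\mathcal G$. Moreover, (\ref{eq:eb}) gives
\begin{equation}\label{eq:G}
\mathcal G(x)\le\|r(w,v)\|+(1+\|v\|)\kappa\|c(w)\| .
\end{equation}
These two bounds and Theorem~\ref{thm:upper} prove the second part of Remark~\ref{rem:hyper}.

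\begin{lemma}\label{lem:conv}
Let $g$ be $(1/\kappa)$-strongly convex in $y$ and let $\epsilon\le1$. If $((x,z),v)$ is $\epsilon$-KKT, or if $\mathcal S_\rho(x,y,z)\le\epsilon$ with $\rho\le\epsilon/\kappa^2$, then $\mathcal G(x)\le C\epsilon$.
\end{lemma}
\begin{proof}
In the first case, the $y$-component of $r$ gives $\|v\|\le2\kappa$. In the second, $\|c(x,z)\|\le\rho\epsilon$ and $\|c(x,y)\|\le2\rho$. So $v=(y-z)/\rho$ has norm at most $3\kappa$, and (\ref{eq:trans}) gives $\|r\|\le C\epsilon$. In both cases apply (\ref{eq:G}).
\end{proof}

\section{Chain Lemmas}
The symbols of Algorithm~\ref{alg} are not needed below, and we reuse some of them. Derivatives $\nabla^l$ are measured in operator norm. Fix three smooth functions on $\mathbb R$:
\begin{itemize}
\item $\psi$ is odd and nondecreasing, with $\psi(b)=b$ on $[-2,2]$ and $\psi=3$ on $[4,\infty)$.
\item $\vartheta$ is even and nondecreasing on $[0,\infty)$, with $\vartheta=0$ on $[0,1]$ and $\vartheta=1$ on $[2,\infty)$.
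\item $\gamma$ is a positive multiple of $\tanh^3$ with $\gamma'(a)\ge1+6|\vartheta'(a)|$ for $1\le|a|\le2$.
\end{itemize}

\begin{definition}
A smooth function $F=\sum_jF_j$ of $(a,b)\in\mathbb R^N\times\mathbb R^N$ is a \emph{chain} with pieces $F_j$ if each $F_j(0)=0$ and:
\begin{enumerate}
\item[(C1)] All partial derivatives of $F$ are nonnegative.
\item[(C2)] For each $j$, $\partial_{a_i}F_j=0$ when $a_i=0$, and $\partial_{b_i}F_j=0$ when $i\ge2$ and $a_{i-1}=0$.
\item[(C3)] If $\|a-b\|_\infty\le1$ and $a_N=0$, then $\|\nabla F\|\ge1$.
\end{enumerate}
\end{definition}

The first lemma is a variant of the construction in \cite{carmon}.

\begin{lemma}\label{lem:flat}
For $D\ge1$ there is a chain with one piece $F_0$, of length $N=A_0=\lfloor D\rfloor$, such that $\|\nabla^lF_0\|\le CA_0^{1-l/2}$ for $l=0,1,2$.
\end{lemma}
\begin{proof}
Take $F=\sum_i(\gamma(a_i)+\vartheta(a_{i-1})\psi(b_i))$, where $\vartheta(a_0)$ means $1$. The Hessian is block diagonal in the pairs $(a_{i-1},b_i)$, which gives the derivative bounds. Properties (C1) and (C2) follow from the choice of $\gamma$ and $\vartheta$. For (C3), let $i$ be the first index with $|a_i|<2$. If $|a_i|\ge1$, then $\partial_{a_i}F\ge1$. Otherwise $|b_i|\le2$ and $\partial_{b_i}F=1$.
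\end{proof}

\begin{lemma}\label{lem:tree}
For $D\ge C$ there is a chain with $O(\log\log D)$ pieces, and numbers $1\le A_j\le D$ with $A_0=1$, such that
\[
\|\nabla^lF_j\|\le CA_j^{1-2l/3}\qquad(l=0,1,2,3).
\]
For at least $D/\log^CD$ indices $i$, called leaves, $b_i$ occurs only in $F_0$.
\end{lemma}
\begin{proof}
\textbf{Scales.} Let $C_0=2+\sup|\gamma|$ and $D_{-1}=D_0=1$. Define
\[
m_j=\min\big\{\lceil D_{j-1}^{1/10}\rceil,\ \lfloor D/(C_0D_j)\rfloor\big\},\qquad D_{j+1}=C_0m_jD_j,
\]
and stop at the first index $H$ with $m_H=0$. Then $D/C_0<D_H\le D$. If the second entry attains the minimum at some $j<H$, then $D_{j+1}>D/2$ and $H=j+1$. Otherwise $D_{j+1}\ge C_0D_{j-1}^{11/10}$. Hence $H=O(\log\log D)$.

Take a tree of height $H$ in which each node of height $j+1$ has $m_j$ ordered children. It has $D_H/C_0^H\ge D/\log^CD$ leaves. Number the nodes $1,\dots,N$ in post-order, so that $N$ is the root.

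\textbf{Construction.} For a leaf $o$, let $X_o=Y_o=\psi(b_o)$. For a node $o$ of height $j+1$ with children $o_1,\dots,o_m$, put $\vartheta_i=\vartheta(a_{o_i}/D_{j-1})$ and
\[
\pi_i=(1-\vartheta_i)\prod_{i'<i}\vartheta_{i'}\quad(i\le m),\qquad\pi_{m+1}=\prod_{i'\le m}\vartheta_{i'} .
\]
These weights are nonnegative and sum to $1$. Define
\[
Y_o=D_j\sum_{i\le m}\gamma\Big(\frac{a_{o_i}}{D_{j-1}}\Big)+\pi_{m+1}D_j\psi\Big(\frac{b_o}{D_j}\Big),\qquad X_o=Y_o+\sum_{i\le m}\pi_iX_{o_i}.
\]
Thus $X_o$ depends only on $b_o$ and on the variables of strict descendants of $o$. Let $F=X_N$. Let $F_j$ be the sum, over nodes $o$ of height $j$, of $Y_o$ times the product of the weights on the path from the root to $o$. Then $F=\sum_{j\le H}F_j$. Set $A_j=D_j$.

\textbf{Property (C1).} By induction, $|X_o|\le3D_j$ at height $j$. At height $j+1$, the weighted part of $X_o$ is a convex combination of numbers in $[-3D_j,3D_j]$. It is affine in each $\vartheta_i\in[0,1]$, so its slope in $\vartheta_i$ is at most $6D_j$ in absolute value. Therefore
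\begin{equation}\label{eq:mono}
\partial_{a_{o_i}}X_o\ge\frac{D_j}{D_{j-1}}\,(\gamma'-6|\vartheta'|)\Big(\frac{a_{o_i}}{D_{j-1}}\Big)\ge0 .
\end{equation}
The derivative in $b_o$ is nonnegative, and so are the remaining ones by induction.

\textbf{Property (C2).} Each $a_o$ enters only through $\gamma$ and $\vartheta$, whose derivatives vanish at $0$. Each $b_o$ occurs in one product. For $o\ge2$, this product contains the factor $\vartheta$ of node $o-1$. Indeed, if $o$ is internal, then $o-1$ is its last child. If $o$ is a leaf, then $o-1$ is the preceding sibling of the first node that has one on the path from $o$ to the root.

\textbf{Property (C3).} Let $\|a-b\|_\infty\le1$. We claim that if $o$ has height $j$ and $|a_o|\le D_{j-1}$, then some partial derivative of $X_o$ is at least $1$. For a leaf, $|b_o|\le2$ and $\psi'(b_o)=1$.

Let $o$ have height $j+1$, so that $|b_o|\le2D_j$. If some $|a_{o_i}|/D_{j-1}$ lies in $[1,2]$, use (\ref{eq:mono}). Otherwise every $\vartheta_i$ is $0$ or $1$, and some $\pi_i$ equals $1$. If $i=m+1$, then $\partial_{b_o}X_o=1$. If $i\le m$, then $|a_{o_i}|<D_{j-1}$ and the claim for $o_i$ applies. The claim at the root gives (C3).

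\textbf{Derivative bounds.} Let $\beta_{-1}=1$ and $\beta_j=Cm_j^2/D_{j-1}$. At a node of height $j+1$, the product rule gives
\[
\sum_i\|\nabla^l\pi_i\|\le\beta_j^l,\qquad\|\nabla^lY_o\|\le CD_{j+1}\beta_j^l\qquad(0\le l\le3).
\]
If functions $Z_i$ satisfy $\|\nabla^lZ_i\|\le M\beta^l$ for $l\le3$, Leibniz's rule gives $\|\nabla^l\sum_i\pi_iZ_i\|\le M(\beta+\beta_j)^l$. Applying this up to the root yields
\[
\|\nabla^lF_j\|\le CD_j\Big(\sum_{j-1\le i<H}\beta_i\Big)^l .
\]
Since $m_i\le2D_{i-1}^{1/10}$, we have $D_{i+1}\le CD_{i-1}^{6/5}$, and so $\beta_i\le CD_{i-1}^{-4/5}\le CD_{i+1}^{-2/3}$. The numbers $D_0,D_1,\dots$ at least double at each step. Hence the sum is at most $CD_j^{-2/3}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
For (i) and (ii), let $\kappa\ge2$ and $\mu=1/\kappa$. We build a problem whose lower levels are $(\mu/2)$-strongly convex and whose other constants are at most $C$. We then bound the cost of finding $x$ with $\mathcal G(x)\le\epsilon$. Dividing $f$ and $g$ by $C$, rescaling $\kappa$ and $\epsilon$ by absolute factors, and applying Lemma~\ref{lem:conv} gives the theorem.

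\paragraph{Step 1: Parameters.} For (i), use Lemma~\ref{lem:flat} and let $P=1$. For (ii), use Lemma~\ref{lem:tree} and let $P=O(\log\log(1/\epsilon))$ bound the number of pieces for every $D\le\epsilon^{-3}$. Pad with zero pieces, with $A_j=1$, to have exactly $P$. Set
\[
s=\frac{C_1P^2\epsilon}{\kappa},\qquad D=\frac{c_1}{\kappa s^2},\qquad\lambda_j=\min\{1,sA_j\}.
\]
Here $c_1$ is a small and $C_1$ a large absolute constant. We choose $c_0$ last, so small that $\epsilon\le c_0\kappa^{-3}$ implies $\kappa^2s\le c_1$ and $C\le D\le\epsilon^{-3}$. Then
\begin{equation}\label{eq:lam}
s\sqrt{A_j}\le\lambda_j\le sA_j,\qquad\kappa s^2A_j\le c_1\lambda_j .
\end{equation}
In Steps 3--5, $C$ does not depend on $C_1$.

\paragraph{Step 2: The instance.} Let $m=\lceil\kappa\rceil$. The variable $x$ has $N$ blocks, each indexed by a path with $3m$ vertices. Put
\[
b_i(x)=\frac1{s\sqrt m}\sum_{q\le m}x_{i,q},\qquad a_i(x)=\frac1{s\sqrt m}\sum_{q>2m}x_{i,q}.
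\]
Then $(a,b)=Ux/s$, where $U$ has orthonormal rows. Edge $(i,q)$ joins vertices $q$ and $q+1$ of block $i$. Let $E_1x$ and $E_2x$ list the differences $x_{i,q+1}-x_{i,q}$ over odd and even $q$, respectively.

The lower variable is $y=(t_0,\dots,t_{P-1},u_1,e_1,u_2,e_2)$. Here $t_j$ and $e_\iota$ are scalars, and $u_\iota$ has one coordinate for each row of $E_\iota$. With a small constant $c_2$ and a large constant $C_2$, define
\begin{gather*}
S(u)=\psi(\|u\|)\frac u{\|u\|},\qquad\phi(u)=c_2\psi(\|u\|^2),\qquad
\Omega_j(x,t)=\lambda_j\psi\Big(\frac t{\lambda_j}\Big)s^2F_j\Big(\frac{Ux}s\Big),\\
M(u,e)=\frac\mu2(\|u\|^2+e^2)+C_2\int_0^{\|u\|}\tau\vartheta(\tau)\,d\tau+\mu^3\Big(\frac{\phi(\kappa u)^2}2-\psi(\kappa e)\phi(\kappa u)\Big).
\end{gather*}
The map $S$ is the identity on the ball of radius $2$. Both $S$ and $\phi$ are bounded together with their first three derivatives, in every dimension.

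Split the clients into two groups of sizes $K_1=\lfloor K/2\rfloor$ and $K_2=\lceil K/2\rceil$, so that $K/K_\iota\le3$. A client $k$ in group $\iota$ \emph{owns} the edges of $E_\iota$ and has
\begin{align*}
f^{(k)}&=\frac1P\sum_jt_j+e_1+e_2+\frac K{K_\iota}\sqrt{1+\|E_\iota x\|^2},\\
g^{(k)}&=\sum_j\Big(\frac\mu2t_j^2-\frac{\Omega_j(x,t_j)}P\Big)+M(u_1,e_1)+M(u_2,e_2)-\frac K{K_\iota}\langle S(u_\iota),S(E_\iota x)\rangle .
\end{align*}
For (i), all gradients are exact. For (ii), a sample of $g^{(k)}$ replaces $\Omega_0$ by $\zeta\Omega_0/s^2$, where $\zeta\sim\mathrm{Bernoulli}(s^2)$.

\paragraph{Step 3: The assumptions.} A derivative of $\Omega_j$ of total order $p\le3$, with $l$ differentiations in $x$, has norm at most
\[
C\lambda_j^{3-p}(\lambda_j/s)^{l-2}\|\nabla^lF_j\| .
\]
By (\ref{eq:lam}), this is at most $C\lambda_j^{3-p}$ for $l\le2$. In case (ii) the same holds for $l=3$. The other terms of $f^{(k)}$ and $g^{(k)}$ have bounded second and third derivatives. So $J$ is $C$-Lipschitz in both cases, and in case (ii) so are all full Hessians.

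In case (ii), $\lambda_0=s$, so $\|\nabla\Omega_0\|\le Cs^2$ and $\|\nabla^2\Omega_0\|\le Cs$. Since $\E(\zeta/s^2)^2=s^{-2}$, the oracle has variance at most $Cs^2$ and mean-squared smoothness constant at most $C$. The client-specific terms have bounded gradients, so heterogeneity is bounded.

For strong convexity, (\ref{eq:lam}) gives $|\partial_t^2\Omega_j|\le Cs^2A_j/\lambda_j\le\mu/2$. The last term of $M$ has Hessian norm at most $Cc_2\mu\le\mu/2$. The coupling term is linear in $u_\iota$ for $\|u_\iota\|\le2$ and has bounded Hessian elsewhere. The integral in $M$ is convex and has Hessian $C_2I$ for $\|u\|\ge2$, which offsets the coupling term. So each $g^{(k)}$ is $(\mu/2)$-strongly convex in $y$. The same holds for $\rho f+g$, because $f$ is affine in $y$. Finally, $c(0)=0$.

\paragraph{Step 4: The hyper-objective.} By strong convexity, any critical point in $y$ is the minimizer. By (\ref{eq:lam}), the value
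\[
t_j^*=\kappa s^2F_j(Ux/s)/P
\]
lies in $[-2\lambda_j,2\lambda_j]$, so it is critical. For fixed $u$, the critical value of $e$ is $\mu\phi(\kappa u)$. At this value the last term of $M$ cancels $\mu e^2/2$.

Let $p=E_\iota x$. If $\|p\|\le\mu$, then $u_\iota^*=\kappa p$. If $\|p\|>\mu$, then $\|u_\iota^*\|>1$, since a critical point in the unit ball would equal $\kappa S(p)$, whose norm exceeds $1$. As $\phi$ is constant outside the ball of radius $2$, both cases give $e_\iota^*=\mu\phi(\kappa^2p)$. Therefore
\begin{gather*}
\varphi(x)=\tilde F(x)+W(\|E_1x\|)+W(\|E_2x\|),\\
\tilde F(x)=\frac{\kappa s^2}{P^2}F\Big(\frac{Ux}s\Big),\qquad W(\varrho)=\mu c_2\psi(\kappa^4\varrho^2)+\sqrt{1+\varrho^2}.
\end{gather*}
The function $W$ is increasing, so $\varphi(0)-\inf\varphi\le C\kappa s^2D\le1$. Moreover,
\begin{equation}\label{eq:W}
W'(\varrho)\ge2c_2\kappa^3\varrho\quad(\varrho\le\kappa^{-2}),\qquad W'(\varrho)\ge\tfrac12\kappa^{-2}\quad(\varrho\ge\kappa^{-2}).
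\end{equation}

\paragraph{Step 5: $\mathcal G(x)\le\epsilon$ forces $a_N(x)\ne0$.} Suppose $\mathcal G(x)\le\epsilon$ and let $\Gamma=\|\nabla\tilde F(x)\|$. In case (i), $t_0^*=\tilde F$. In case (ii), $\sum_j\|\nabla t_j^*\|\le C\kappa sD^{1/3}\le C(\kappa^2s)^{1/3}\le C$. By strong convexity, $(u_\iota^*,e_\iota^*)$ is a $C\kappa$-Lipschitz function of $E_\iota x$. So (\ref{eq:tangent}) gives, for every $d$,
\begin{equation}\label{eq:test}
|\langle\nabla\varphi(x),d\rangle|\le C\epsilon\big((1+\Gamma)\|d\|+\kappa\|E_1d\|+\kappa\|E_2d\|\big).
\end{equation}

First let $d$ be the projection of $\nabla\tilde F(x)$ onto the vectors that are constant on each block. By (C1),
\[
\|d\|^2=\Big(\frac{\kappa s}{P^2}\Big)^2\sum_i\frac{(\partial_{a_i}F+\partial_{b_i}F)^2}3\ge\frac{\Gamma^2}3 .
\]
Here $E_1d=0$, $E_2d=0$ and $\langle\nabla\varphi,d\rangle=\|d\|^2$. So (\ref{eq:test}) gives $\Gamma\le C\epsilon(1+\Gamma)$, and hence $\Gamma\le C\epsilon$.

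Next let $d$ be $x$ minus its block means, and let $\varrho=\max_\iota\|E_\iota x\|$. Then $E_\iota d=E_\iota x$, and the Poincar\'e inequality on a path gives $\|d\|\le3\sqrt2\,m\varrho\le C\kappa\varrho$. By (\ref{eq:test}),
\[
\varrho W'(\varrho)\le\langle\nabla\varphi-\nabla\tilde F,d\rangle\le C\epsilon\kappa\varrho .
\]
Since $\epsilon\le c_0\kappa^{-3}$, (\ref{eq:W}) forces $\varrho\le C\epsilon/\kappa^2$. For large $C_1$ it follows that $\|a-b\|_\infty\le\sqrt2\|d\|/s\le C/C_1\le1$. If $a_N=0$, then (C3) gives $\Gamma\ge\kappa s/P^2=C_1\epsilon$. For large $C_1$ this contradicts $\Gamma\le C\epsilon$.

\paragraph{Step 6: Rounds.} Order the coordinates of $x$, $u_1$ and $u_2$ block by block, with vertices and edges alternating along each path. Let $V_{i,q}$ consist of all $t_j$ and $e_\iota$, and all coordinates up to and including vertex $(i,q)$.

Let $m\le q\le2m$, and suppose that a client of group $\iota$ does not own edge $(i,q)$. We claim that if its query is supported on $V_{i,q}$, so is every possible answer. For the terms $\Omega_j$, this follows from (C2), since $a_{i'}=0$ for $i'\ge i$. The gradient of $M$ in $u$ is a multiple of $u$. The gradients of the client-specific terms are linear combinations of $u_\iota$ and $E_\iota x$, or images of these under $E_\iota^\top$. Both vectors are supported on edges before $(i,q)$, which proves the claim.

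No client owns two consecutive edges. So if all answers so far are supported on $V_{i,q}$ with $m\le q<2m$, then after one more round they are supported on $V_{i,q+1}$. Also $V_{i,2m}\subset V_{i+1,m}$. Hence any output produced within $Nm$ rounds has $a_N=0$. By Step 5, the expected number of rounds is at least $\frac23Nm$. Since $D\asymp\kappa/(P^4\epsilon^2)$, this proves (i) and the round bound in (ii).

\paragraph{Step 7: Samples.} Consider case (ii), and list the queries of all clients in a causal order. Let $V_i=V_{i,3m}$, and let $V_0$ contain only the $t_j$ and $e_\iota$. By (C2), a query supported on $V_{i-1}$ has an answer supported on $V_i$. If $i$ is a leaf, the answer stays in $V_{i-1}$ unless it comes from a sample of $g^{(k)}$ with $\zeta=1$. So $a_N\ne0$ requires at least $D/\log^CD$ samples with $\zeta=1$. By Wald's identity, the expected number of samples is at least
\[
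\frac{2D}{3s^2\log^CD}\ge\frac{\kappa^3}{\epsilon^4\log^{C'}(1/\epsilon)}
\]
for an absolute constant $C'$. This completes (ii).

\paragraph{Step 8: Part (iii).} We may assume $\sigma>0$. Let $x$ and $y$ be scalars and let $\beta=2\rho\epsilon/\sqrt\kappa$. Consider the two problems
\[
f^{(k)}=0,\qquad g^{(k)}(x,y;\zeta)=\frac{y^2}{2\kappa}-\zeta y,
\]
where $\zeta$ is Gaussian with variance $\sigma^2$ and mean $+\beta$ or $-\beta$. Both lie in the restricted class. If $\mathcal S_\rho(x,y,z)\le\epsilon$, then $|z/\kappa-\E\zeta|\le\beta/2$. So the sign of $z$ identifies the problem with probability at least $2/3$.

By data processing, the Kullback--Leibler divergence between the two transcripts is at least $\frac13\log2$. By the chain rule, it is at most $2\beta^2/\sigma^2$ times the expected number of samples on the first problem. That number is therefore $\Omega(\sigma^2\kappa/(\rho\epsilon)^2)$. \qed

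\end{document}
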